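# Undetectable Watermarking with Similarity-scoped Detection Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribute-based watermarking gives each detector a key that works only on the outputs covered by its policy. In the existing construction, the detector must recompute an output's attribute exactly, from a text that may have been edited. This excludes a very natural policy: *all outputs whose embedding is close to a given topic*. We ask whether detection can be scoped when the detector never learns the attribute.

We show that it can, from subexponential LPN alone. Our detectors run no classifier, withstand adaptively chosen substitutions, and cannot distinguish out-of-scope outputs from ordinary ones, even in bounded collusions. We obtain adaptively secure keys for DNF policies of superconstant width, and selectively secure keys for cosine similarity in any polynomial dimension. If LPN in dimension $m$ is $2^{m^\beta}$-hard for every $\beta<1$, the margin between in-scope and out-of-scope similarity can be $(\log\kappa)^{-1/2+\varepsilon}$, where $\kappa$ is the security parameter. We also prove two lower bounds. No scheme that uses a pseudorandom code as a black box can separate similarity $0.99$ from similarity $0.01$, even with constrained pseudorandom functions. No scheme that detects by sparse parity checks can reach margin $O((\log\kappa)^{-1/2})$.

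## 1 Introduction

An undetectable watermark lets a key holder recognize generated content, while everyone else sees the model's ordinary output distribution [2]. Pseudorandom codes (PRCs) make such watermarks robust to a constant rate of errors [3], including errors chosen after seeing many outputs [4].

A provider who delegates detection will want to limit what each key reveals. Designated-detector schemes control who may detect [5], and hierarchical schemes control which part of a payload a verifier may read [6]. Huang, Lee, Raffel, and Tang [1] introduced control over which *outputs* a key applies to. They assign each output an attribute $x$ and derive a PRC key from $x$ through a constrained pseudorandom function (CPRF). A detector classifies the text, derives the same key if its policy permits, and decodes.

Distinct attributes give unrelated keys, so one wrong bit of the attribute defeats detection. The analysis in [1] therefore assumes an adversarially robust classifier. The prototype thresholds relevance scores against five fixed topics, and its authors list misclassification as a source of error.

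Consider a health regulator who wants to examine outputs about a drug that was on nobody's topic list when they were generated. The natural attribute is the embedding $x$ of the output, and the natural policy is $\langle u,x\rangle\ge\tau$ for a topic vector $u$. No detector can recompute $x$ exactly after edits. Embeddings have been bound to watermarks to resist forgery [7], but this does not restrict the detector. We ask:

> Can a detection key be scoped by a policy on an attribute that the detector cannot recover?

The obvious approach fails. Predicate encryption [8, 9] evaluates policies on hidden attributes, but its ciphertexts need error correction. A detector who can remove the errors has already detected the watermark, whatever its policy says.

We use secret sharing in place of error correction. Each label owns blocks that encrypt single bits with no redundancy. A key for a conjunction of $t$ labels opens $t$ blocks per check. If all $t$ labels are present, the opened bits sum to zero. If one is absent, they are uniformly random. A codeword of polynomial length thus answers superpolynomially many conjunctions. This is enough to drive the false-match probability of similarity hashing from inverse polynomial to negligible.

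Our contributions are as follows.

- **Detection without a classifier.** We define predicate PRCs and construct them from LPN for DNF policies of superconstant width (Theorem 1). The construction uses no CPRF and no obfuscation.
- **Keys for similarity.** We extend it to every policy family with sufficiently small one-way communication complexity, including cosine similarity with a margin (Theorem 2). The topic need not be known at setup or generation.
- **A black-box separation.** PRCs and CPRFs, used as black boxes as in [1], give neither similarity keys nor conjunctions of superconstant width (Theorem 4).
- **The optimal margin exponent for parity checks.** Our exponent $1/2$ cannot be improved by any detector based on sparse parities (Theorem 5).

Several ingredients come from earlier work. Our blocks adapt the sparse-combination LPN encryption of [11, 3]. Opening one ciphertext per slot is familiar from single-key functional encryption [10], and sharing a secret among attributes goes back to [8]. Lemma 6 follows the Fourier method of [4]. The new difficulty in our robustness proof is that the positions carrying the attribute are only computationally hidden. Our separation builds on the hypercontractivity argument of Garg, Gunn, and Wang [13]. They and Döttling, Müller, and Rajasree [14] showed that generic cryptography does not yield PRCs. In our setting a PRC is already given. Lemma 11 is a hypercontractive bound of the kind used for nearest-neighbor search [17].

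## 2 Preliminary

Logarithms are base two. Efficient adversaries are polynomial-size circuits, so negligible bounds hold uniformly over hybrids and over fixed inputs. "Overwhelming" means $1-\mathsf{negl}(\kappa)$. For a binary vector $v$, $\mathrm{bias}(v)$ is the average of $(-1)^{v_i}$.

### 2.1 Generative AI Models

We use the interface of [1]. A model maps a prompt $\pi$ and randomness $r$ to $\mathsf{Model}(\pi;r)$. It has *$\delta$-robust randomness recovery* if there is an efficient algorithm $\mathsf{RandRecover}$ with the following property. For the prompts considered and every channel, with overwhelming probability over uniform $r$, a change to less than a $\delta$ fraction of the output leaves $\mathsf{RandRecover}$ within relative distance $2\delta$ of the first $n$ bits of $r$.

### 2.2 Learning Parity with Noise

Let $\eta\in(0,1/2)$ be constant, and let $m=m(\kappa)$ satisfy $m=\omega(\log\kappa)$ and $m\le\log^2\kappa$. The assumption $\mathrm{LPN}[m,\eta]$ says that $(G,Gs+\nu)$ is computationally indistinguishable from uniform, where
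$$G\gets\mathbb F_2^{\kappa\times m},\qquad s\gets\mathbb F_2^m,\qquad \nu\gets\mathrm{Ber}(\eta)^\kappa .$$

LPN is *$2^{m^\beta}$-hard* if circuits of size $2^{m^\beta}$ have advantage at most $2^{-m^\beta}$ in dimension $m$. This implies $\mathrm{LPN}[m,\eta]$ whenever $m^\beta=\omega(\log\kappa)$. The best known attack takes time $2^{O(m/\log m)}$ [19].

### 2.3 Hypercontractivity

Let $T_r\varphi(y)$ be the mean of $\varphi$ on an $r$-correlated copy of $y$, obtained by flipping each bit with probability $(1-r)/2$. Under the uniform measure on the cube, $\|T_r\varphi\|_2\le\|\varphi\|_{1+r^2}$ for $r\in[0,1]$ [18].

## 3 Predicate Pseudorandom Codes: Definition and Construction

A policy $f$ maps attributes to $\{0,1,*\}$, where $*$ means that nothing is required.

**Definition 1.** A *predicate PRC* for a policy family and $Q$ detectors consists of four efficient stateless algorithms:

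- $\mathsf{Setup}(1^\kappa)\to\mathsf{msk}$.
- $\mathsf{Issue}(\mathsf{msk},q,f)\to\mathsf{dk}$, for a detector index $q\in[Q]$.
- $\mathsf{Enc}(\mathsf{msk},x)\to y\in\{0,1\}^n$.
- $\mathsf{Dec}(\mathsf{dk},y)\to0/1$.

The decoder is not given $x$. In each game below, the adversary may request one key per index, for a policy of its choice.

**Definition 2 (Soundness).** An efficient adversary that sees no codewords and never requests index $q$ has negligible probability of producing $(f,y)$ with $\mathsf{Dec}(\mathsf{Issue}(\mathsf{msk},q,f),y)=1$.

The next property says that keys reveal nothing outside their scope.

**Definition 3 (Undetectability).** The adversary interleaves key, encoding, and challenge queries. An encoding query $x$ returns $\mathsf{Enc}(\mathsf{msk},x)$. Challenge queries return fresh encodings in one game and fresh uniform strings in the other. Every requested policy must have value $0$ on every challenge attribute. No efficient adversary may distinguish the games with non-negligible advantage.

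The last property protects each detector against all the others, including those that can see the watermark.

**Definition 4 ($\delta$-robustness).** After key and encoding queries, the adversary selects an unrequested index $q$ and a returned codeword $y$, with attribute $x$. It also selects a policy $f$ with $f(x)=1$ and an error $e$ of weight at most $\delta n$. For every efficient adversary, $\mathsf{Dec}(\mathsf{Issue}(\mathsf{msk},q,f),y+e)=1$ with overwhelming probability.

In *selective* undetectability, the requested policies and challenge attributes are named before setup. In *selective* robustness, the attacked pair $(f,x)$ is named before setup. Encoding queries remain adaptive in both.

### 3.1 Construction

An attribute is a set $X\subseteq[U]$ of labels, and always contains the dummy label $1$. A conjunction is a tuple $(\ell_1,\dots,\ell_t)\in[U]^t$. It has value $1$ if every $\ell_j$ lies in $X$, and $0$ otherwise. Repetitions are allowed.

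Let $1\le t\le\log^2\kappa/m$, and set
$$w=\lceil 32m/\log\kappa\rceil,\qquad \mu=2^{-(w+1)t},\qquad R=\kappa\,16^t\mu^{-2},\qquad L=QRtU(\kappa+1).$$
Let $n\ge L^2$ be polynomial. Such an $n$ exists because $(w+1)t=O(\log\kappa)$. Note that $w\to\infty$ and $2^{2m}\le\kappa^{w/16}$.

**Blocks.** A block key consists of uniform $G\in\mathbb F_2^{\kappa\times2m}$, $h\in[\kappa]^w$, and $o\in\mathbb F_2$. Write $h(v)=\sum_{i=1}^w v_{h_i}$, and let $g=h(G)$ be the corresponding sum of rows of $G$. A bit $a$ is encrypted as
$$\big(Gs+\nu,\ \ \langle g,s\rangle+o+a\big),\qquad s\gets\mathbb F_2^{2m},\quad\nu\gets\mathrm{Ber}(\eta)^\kappa .$$
Call the first part the *body* and the last bit the *pivot*. The *reading* of a block is $h(\text{body})+\text{pivot}+o$. Without corruption it equals $a+h(\nu)$. Encryption needs only $(G,g,o)$.

**Construction 1.**

- $\mathsf{Setup}$:
  1. Sample an independent block key for each detector $q\in[Q]$, check $i\in[R]$, slot $j\in[t]$, and label $\ell\in[U]$.
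  2. Sample a uniform injection $\sigma$ from the $L$ block coordinates into $[n]$.
- $\mathsf{Issue}(\mathsf{msk},q,(\ell_1,\dots,\ell_t))$: for all $i,j$, *open* block $(q,i,j,\ell_j)$. That is, output its pad $o$ and the positions under $\sigma$ of its pivot and of its body coordinates $h_1,\dots,h_w$.
- $\mathsf{Enc}(\mathsf{msk},X)$:
  1. For each $(q,i)$, sample uniform bits $z_1,\dots,z_t$ subject to $\sum_jz_j=0$.
  2. In block $(q,i,j,\ell)$, encrypt $z_j$ if $\ell\in X$, and a fresh uniform bit otherwise.
  3. Place the blocks according to $\sigma$, and fill all other positions uniformly.
- $\mathsf{Dec}(\mathsf{dk},y)$:
  1. Let $Y_i=1$ if the $t$ readings of check $i$ sum to zero, and $Y_i=-1$ otherwise.
  2. Accept if and only if $\sum_iY_i\ge\mu R/4$.

All proofs are in Appendix B.

**Theorem 1.** Assume $\mathrm{LPN}[m,\eta]$, and let $\delta>0$ be a constant with $(1-2\eta)(1-2\delta)>1/2$. For all polynomials $U,Q$, Construction 1 is a sound, undetectable, and $\delta$-robust predicate PRC for conjunctions of width $t$.

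With small $\eta$, the radius $\delta$ approaches $1/4$. For a DNF with a polynomial bound $N$ on its number of terms, give each detector $N$ indices, one per term, and accept if any term accepts. All three properties carry over. Negations are handled by adding complementary labels.

### 3.2 Similarity Policies

The family $\mathrm{Sim}_\gamma$ has unit vectors $x\in\mathbb R^d$ as attributes, with $d$ polynomial. For a unit vector $u$ and a threshold $\tau$, its policy is
$$f_{u,\tau}(x)=\begin{cases}1&\langle u,x\rangle\ge\tau,\\0&\langle u,x\rangle\le\tau-\gamma,\\ *&\text{otherwise.}\end{cases}$$

In a *one-way protocol of cost $\lambda$*, the holder of $f$ sends $\lambda$ bits to the holder of $x$. Both are efficient and share random coins. The receiver must output $f(x)$ with probability at least $2/3$ whenever $f(x)\ne*$.

**Theorem 2.** Under the hypotheses of Theorem 1, every family with a one-way protocol of cost $\lambda=o(t)$ has a predicate PRC that is sound, selectively undetectable, and selectively $\delta$-robust. This includes $\mathrm{Sim}_\gamma$ whenever $\gamma^2t\to\infty$.

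In particular, if LPN is $2^{m^\beta}$-hard for some $\beta\in(1/2,1)$, one can take
$$\gamma=(\log\kappa)^{-\alpha}\qquad\text{for every }0<\alpha<1-\frac1{2\beta}.$$

### 3.3 From Codes to Watermarks

To answer a prompt $\pi$, compute an attribute $x$ by any efficient procedure. For example, follow [1] and classify or embed an unwatermarked draft. Output $\mathsf{Model}(\pi;y)$, where $y\gets\mathsf{Enc}(\mathsf{msk},x)$ supplies the first $n$ random bits. To detect, run $\mathsf{Dec}$ on the result of $\mathsf{RandRecover}$. The master detector uses a reserved index and the conjunction $(1,\dots,1)$.

**Corollary 3.** Suppose the model has $(\delta/2)$-robust randomness recovery, and use the code of Theorem 1. Consider an efficient coalition of detectors, and outputs on whose attributes all of its policies have value $0$.

1. The coalition cannot distinguish these outputs from ordinary model outputs, even given other watermarked outputs.
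2. It cannot, by changing less than a $\delta/2$ fraction of such an output, evade the master detector or any detector whose policy accepts the attribute.
3. Without seeing watermarked outputs, it cannot produce a text that a detector outside the coalition accepts.

With the code of Theorem 2, the same holds for policies and protected prompts fixed before setup.

Scope here refers to the attribute assigned at generation. It agrees with the scope in [1] whenever the policy gives the same verdict on the draft and on the released output. The classifier's behavior on edited texts plays no role.

## 4 Lower Bounds

Both bounds apply already to a single key and selective undetectability. Throughout, $d\ge\kappa$.

The first concerns black-box use of a PRC. In the model of Appendix A, a scheme has oracle access to an ideal PRC and to an arbitrary generic primitive, which may be a CPRF.

**Theorem 4.** In the model of Appendix A, no predicate PRC is sound, selectively undetectable, and correct under a constant rate of random bit flips for either of the following families:

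1. The policies with value $1$ when $\langle u,x\rangle\ge\tau_1$ and value $0$ when $\langle u,x\rangle\le\tau_0$, for any constants $0<\tau_0<\tau_1<1$.
2. Conjunctions of any width $t=\omega(1)$ over $U\ge\kappa^2$ labels.

An approximate classifier does not help. Suppose the decoder also receives an estimate $\hat x$, and must succeed on in-scope attributes whenever $\langle\hat x,x\rangle\ge\tau_1$. Hardwiring $\hat x=u$ gives a scheme excluded by part 1. Thus the CPRF approach works with exact attributes, but tolerates no constant error in an embedding.

The second bound concerns the margin. Call a scheme a *parity-check scheme* if, for some polynomial $s$, each key efficiently determines a list of at most $s$ nonempty sets of $O(\log\kappa)$ positions with the following property. If $f(x)=1$, then with probability at least $1/2$ over the keys, the parity on some listed set has absolute bias at least $1/s$ under $\mathsf{Enc}(\mathsf{msk},x)$.

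Our schemes have this form. The size limit is natural, since constant-rate noise leaves parities of size $\omega(\log\kappa)$ with negligible bias.

**Theorem 5.** If $\gamma=O(1/\sqrt{\log\kappa})$, no parity-check scheme for $\mathrm{Sim}_\gamma$ is selectively undetectable.

## A Definitions

The black-box model has four oracles. The first two are the code oracle of [15], at security parameter $\kappa$, with a fixed relative radius below $1/4$. *Close* means within this radius.

- $E:\{0,1\}^\kappa\times\{0,1\}^\kappa\to\{0,1\}^{10\kappa}$ is a random function.
- $D(k,c)$ returns $a$ if $E(k,a)$ is the unique entry of $E(k,\cdot)$ close to $c$. Otherwise it returns $\bot$.
- $\mathsf{Book}(k)$ returns the entire table $E(k,\cdot)$.
- $\mathcal B^H$ is a *crypto oracle* [16]: any efficient stateless algorithm with access to a secret random function $H$. It cannot call the other oracles.

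The scheme is efficient and may call $E$, $D$, and $\mathcal B^H$. Adversaries are computationally unbounded, make polynomially many queries, and may also call $\mathsf{Book}$. Probabilities include the choice of oracles.

For a secret random $k$, the pair $E(k,\cdot),D(k,\cdot)$ gives an adaptively robust PRC [15]. Adding $\mathsf{Book}$ does not affect this, because the tables are independent and $k$ is unguessable. Crypto oracles implement ideal obfuscation of circuits without $E$ or $D$ gates [16], as well as pseudorandom generators and CPRFs. The model therefore contains the cryptographic ingredients of [1].

## B Theoretical Proofs

### B.1 Blocks

Put $\theta=\kappa^{-1/4}$. Call $G$ *good* if $|\mathrm{bias}(Gs)|\le\theta$ for all $s\ne0$.

**Lemma 6.**

(a) $G$ is good with overwhelming probability, and $(G,g)$ is statistically close to uniform.

(b) Fix a constant $c_*>1/2$. Uniformly over good $G$, all $g$, and all $v$ with $\mathrm{bias}(v)\ge c_*$,
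$$\mathbb E_h\big[(-1)^{h(v)}\mid h(G)=g\big]=(1+o(1))\,\mathrm{bias}(v)^w .$$

*Proof.* By Hoeffding's inequality, $G$ fails to be good with probability at most $2^{2m+1}e^{-\sqrt\kappa/2}$. Expanding the indicator in characters gives
$$\mathbb E_h\big[(-1)^{h(v)}\mathbf 1\{h(G)=g\}\big]=2^{-2m}\sum_s(-1)^{\langle g,s\rangle}c_s^w,\qquad c_s=\mathrm{bias}(v+Gs).\tag{1}$$
For $v=0$ and good $G$, this is $2^{-2m}(1\pm\kappa^{-3w/16})$. This proves (a).

For (b), let $s\ne0$. Comparing coordinates gives $c_0\pm c_s\le1\pm\mathrm{bias}(Gs)\le1+\theta$. Hence $|c_s|\le1/2$ for large $\kappa$.

The unit vectors $(-1)^{Gs}/\sqrt\kappa$ have pairwise inner products at most $\theta$ in absolute value. Any $\lfloor1/\theta\rfloor$ of them therefore have a Gram matrix of norm at most $2$. It follows that the $\lfloor1/\theta\rfloor$ largest values of $c_s^2$ sum to at most $2$, and every other value is at most $4\theta$. Thus
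$$\sum_{s\ne0}|c_s|^w\le 2\cdot2^{-(w-2)}+2^{2m}(4\theta)^{w/2}=O(2^{-w})=o(c_0^w).$$
Dividing (1) by its value at $v=0$ proves (b). ∎

**Lemma 7.** Assume $\mathrm{LPN}[m,\eta]$.

(a) Given $(G,g,o)$, an encryption of any bit is indistinguishable from uniform. This remains true if the distinguisher also receives the noise bits $\nu_I$ on a set $I$ of constant size. In the uniform case, it receives independent $\mathrm{Ber}(\eta)$ bits instead.

(b) Given $(G,h,o)$, an encryption of a uniform, otherwise unused bit is indistinguishable from uniform.

*Proof.* For (a), Lemma 6(a) lets us make $g$ uniform and independent of $G$. With overwhelming probability, $g$ and the rows indexed by $I$ are linearly independent. Change basis so that they are the first $|I|+1$ unit vectors. The secret and the other rows remain uniform.

The reduction samples $\nu_I$, the first $m$ coordinates of $s$, and the first $m$ columns of the other rows. An LPN challenge supplies the last $m$ columns of those rows, together with their noisy contribution to the body. A real challenge gives a real encryption. A uniform challenge makes the body outside $I$ uniform. The pivot and the body on $I$ are masked by distinct coordinates of $s$, so the whole string is then uniform and independent of $\nu_I$.

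For (b), the pivot is uniform and independent of the body. The body is pseudorandom given $G$, and $(h,o)$ is independent of both. ∎

Since $(G,g,o)$ suffices to encrypt, part (a) lets us replace any of the ciphertexts of unopened blocks by uniform strings. This is valid even against a distinguisher who knows $\sigma$ and all other block keys.

### B.2 Proof of Theorem 1

**Lemma 8.** Construction 1 is sound.

*Proof.* The pads of index $q$ are independent of the adversary's view. The $Y_i$ are therefore independent uniform signs, and acceptance has probability at most $e^{-\mu^2R/32}\le e^{-\kappa/32}$. ∎

**Lemma 9.** Construction 1 is undetectable.

*Proof.* Go through all challenges and all pairs $(q,i)$, replacing the $tU$ blocks of one pair at a time by uniform strings. At the end, every challenge is uniform. It suffices to compare neighboring hybrids. Let $X$ be the attribute of the relevant challenge.

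Let $j^*$ be the first slot in which the conjunction eventually requested for $q$ has a label outside $X$. Put $j^*=1$ if no key is requested for $q$. It suffices to compare the probabilities of the event "the adversary outputs $1$ and $j^*=j$" for each fixed $j$.

Replace the slots one at a time, starting with $j$. When treating slot $j'$, split the event further according to the label $\ell^\circ\in[U]\cup\{\bot\}$ opened in that slot. For fixed $\ell^\circ$, a reduction may output $0$ as soon as a different label is opened. So Lemma 7(a) replaces all blocks of the slot except $\ell^\circ$. If $\ell^\circ=\bot$, the slot is finished. Otherwise there are two cases.

- If $j'=j$, the event requires $\ell^\circ\notin X$. The remaining block encrypts a fresh bit.
- If $j'\ne j$, the remaining block encrypts either a fresh bit or $z_{j'}$. The share $z_j$ has already disappeared, so the other shares are independent and uniform. Moreover, $z_{j'}$ now occurs in no other block.

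In both cases Lemma 7(b) replaces the remaining block. We have summed polynomially many negligible differences. ∎

**Lemma 10.** Construction 1 is $\delta$-robust.

*Proof.* By a union bound, fix in advance the attacked index $q$ and the query that returns the attacked codeword. We may assume that the adversary never requests $q$ and always makes a valid choice, substituting the conjunction $(1,\dots,1)$ and $e=0$ otherwise. Set
$$\rho=1-2\eta,\qquad b=\mathrm{bias}(e),\qquad c=\rho b .$$
Both $b$ and $c$ exceed $1/2$ by a constant. Deleting at most $L$ positions from $e$ changes its bias by at most $2L/n$.

For a block $k$ of index $q$, let $e_k$ be the error on its body, and let $\nu_k$ be its noise in the attacked codeword. Let $\epsilon_k=-1$ if its pivot is flipped, and $\epsilon_k=1$ otherwise. Put $\chi_k=(-1)^{h_k(\nu_k+e_k)}$. Write $ij$ for the block read in slot $j$ of check $i$. The shares cancel, so
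$$Y_i=\prod_j\epsilon_{ij}\chi_{ij}.$$
We compare this with
$$W_i=\prod_j(\epsilon_{ij}D_{ij}+bc^w),\qquad D_{ij}=\chi_{ij}-c^w .$$

*Step 1. With overwhelming probability, $|\mathrm{bias}(\nu_k+e_k)-c|\le2\theta$ for every block $k$ of index $q$.*

Fix $k$, and write
$$\mathrm{bias}(\nu_k+e_k)=\rho\,\mathrm{bias}(e_k)+Z,\qquad Z=\frac1\kappa\sum_{p=1}^\kappa(-1)^{e_{k,p}}\big((-1)^{\nu_{k,p}}-\rho\big).$$
Replace every ciphertext of block $k$ by a uniform string. Given the adversary's view and the positions of the other blocks, block $k$ now occupies uniformly random remaining positions. Hoeffding's inequality for sampling without replacement gives $|\mathrm{bias}(e_k)-b|\le\theta$ with overwhelming probability. This event can be checked from $e$ and $\sigma$, so by Lemma 7(a) it is also overwhelming in the real game.

Next fix a constant integer $r$ and expand $\mathbb E Z^{2r}$. Each term is the mean of a bounded, efficiently computable function of $e$, $\sigma$, and at most $2r$ noise bits. By Lemma 7(a), we may treat those bits as independent of $(e,\sigma)$, at negligible cost. Terms in which some position occurs exactly once then vanish. Hence $\mathbb EZ^{2r}=O_r(\kappa^{-r})$, and $\Pr[|Z|>\theta]=O_r(\kappa^{-r/2})$. As $r$ is arbitrary, this probability is negligible. A union bound over $k$ finishes the step.

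*Step 2. With overwhelming probability, $\sum_iW_i\ge\mu R/2$.*

The game depends on the tuples $h_k$ of index $q$ only through the vectors $g_k$. Condition on these vectors and on everything else except the tuples. The tuples are then independent, each uniform subject to $h_k(G_k)=g_k$.

With overwhelming probability, all matrices are good and Step 1 applies. Since $w\theta\to0$, Lemma 6(b) gives $\mathbb E\chi_k=(1+o(1))c^w$. Each factor of $W_i$ therefore has mean $(b+o(1))c^w\ge2^{-w-1}$.

The $W_i$ are independent, have mean at least $\mu$, and satisfy $|W_i|\le3^t$. Hoeffding's inequality bounds the failure probability by $\exp(-\mu^2R/(8\cdot9^t))\le e^{-\kappa/8}$.

*Step 3. With overwhelming probability, $|\sum_i(Y_i-W_i)|\le\mu R/4$.*

Expanding both products gives $\sum_i(Y_i-W_i)=\sum_{J\subsetneq[t]}\Delta_J$, where
$$\Delta_J=\sum_iK_{i,J}\Big(\prod_{j\notin J}\epsilon_{ij}-b^{t-|J|}\Big),\qquad K_{i,J}=c^{w(t-|J|)}\prod_{j\in J}\epsilon_{ij}D_{ij}.$$
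Computing $\Delta_J$ requires tuples and noise only for slots in $J$. By Lemma 7(a), we may therefore bound it in the game where all blocks of index $q$ in slots outside $J$ always carry uniform strings.

In that game, condition on the adversary's view and on the keys, coins, and positions of all other blocks. This fixes $e$, the conjunction, and the coefficients $K_{i,J}$, which satisfy $|K_{i,J}|\le2^t$. The relevant pivots remain uniformly random distinct positions among those left over.

Reveal these pivots one at a time. Each $\epsilon_{ij}$ has conditional mean within $2L/n$ of $b$. Given the earlier checks, the product over $j\notin J$ thus has mean within $2tL/n$ of $b^{t-|J|}$. The conditional means of the summands total at most $R\,2^{t+1}tL/n\le2^{t+1}$ in absolute value, and each summand is bounded by $2^{t+1}$. For large $\kappa$, Azuma's inequality gives
$$\Pr\big[|\Delta_J|>\mu R/2^{t+2}\big]\le2\exp\Big(-\frac{\mu^2R}{2^{11}16^t}\Big)=2e^{-\kappa/2^{11}}.$$
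There are at most $2^t\le\kappa$ sets $J$, so a union bound finishes the step.

Steps 2 and 3 give $\sum_iY_i\ge\mu R/4$. ∎

### B.3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $k=\lfloor\log\kappa/\lambda\rfloor$. Since $\lambda=o(t)$ and $t\le\log\kappa$, we have $k\to\infty$. Running the protocol $k$ times and taking a majority gives messages of at most $\log\kappa$ bits and error $\zeta\le e^{-k/18}\le1/2$.

Put $N=\kappa2^t$. At setup, sample independent coins for this amplified protocol for each $(p,j)\in[N]\times[t]$. The labels are the dummy label and the triples $(p,j,a)$, where $a$ is a possible message. There are polynomially many.

Map $x$ to the set containing the dummy label and every $(p,j,a)$ such that the receiver holding $x$ accepts $a$ in copy $(p,j)$. Map $f$ to the DNF whose $p$-th term lists the labels of the $t$ messages that $f$ sends in copies $(p,1),\dots,(p,t)$.

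If $f(x)=1$, each term holds independently with probability at least $2^{-t}$. The DNF then fails with probability at most $e^{-\kappa}$. If $f(x)=0$, it holds with probability at most
$$N\zeta^t\le\kappa^2e^{-kt/18}=\mathsf{negl}(\kappa),$$
because $kt=\omega(\log\kappa)$. Pairs named before setup are independent of the coins, so all are translated correctly with overwhelming probability. Theorem 1 now gives the first assertion.

For $\mathrm{Sim}_\gamma$, a random hyperplane separates $u$ from $x$ with probability $\arccos\langle u,x\rangle/\pi$ [12]. In-scope and out-of-scope values of this probability differ by at least $\gamma/\pi$. The sender transmits its signs for $O(\gamma^{-2})$ hyperplanes, together with a cutoff for the number of disagreements. By Hoeffding's inequality this is a protocol of cost $O(\gamma^{-2})$. Polynomial precision suffices for the hyperplanes.

For the last assertion, choose $a$ with $2\alpha<a<2-1/\beta$. Take $m=\lceil(\log\kappa)^{2-a}\rceil$ and $t=\lfloor\log^2\kappa/m\rfloor$. Then $m^\beta=\omega(\log\kappa)$ and $\gamma^2t\to\infty$. ∎

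*Proof of Corollary 3.* Parts 1 and 3 follow by applying the model and $\mathsf{RandRecover}$ inside the undetectability and soundness games.

For part 2, guess the attacked output, and let $y$ be its codeword. Consider the event that the coalition's policies reject its attribute, the edit is within the allowed radius, and the recovered string is at least $\delta$-far from $y$. This event is efficiently checkable. By undetectability, we may bound it with $y$ uniform. The coalition is then a channel, so the event is negligible by randomness recovery. Outside this event, robustness of the code applies.

In the selective case, sample the attributes of the fixed prompts before setup. ∎

### B.4 Proofs of the Lower Bounds

Both proofs extract two sets, one from the key and one from the attribute, whose intersection decides the policy. The next lemma limits what such sets can do.

**Lemma 11.** For $u,x\in\{\pm1\}^d$, let $S(u)$ and $T(x)$ be sets of size at most $s$ and $B$. They may depend on shared randomness that is independent of $(u,x)$. Let $P_r=\Pr[S(u)\cap T(x)\ne\emptyset]$ when $u$ is uniform and $x$ is an $r$-correlated copy. For $0\le r<1$,
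$$P_r\le s\,B^{r^2}\,P_0^{\frac{1-r^2}{2(1+r^2)}} .$$

*Proof.* Fix the shared randomness. Put $p_\alpha=\Pr_u[\alpha\in S(u)]$, $q_\alpha=\Pr_x[\alpha\in T(x)]$, and $\vartheta=r^2/(1+r^2)$. By Cauchy–Schwarz and hypercontractivity,
$$\Pr[\alpha\in S(u)\cap T(x)]\le p_\alpha^{1-\vartheta}q_\alpha^{1/2}=(p_\alpha q_\alpha)^{1/2-\vartheta}\,p_\alpha^{1/2}\,q_\alpha^{\vartheta}.$$
Sum over $\alpha$ and apply Hölder's inequality. We have $\sum p_\alpha\le s$, $\sum q_\alpha\le B$, and $\sum p_\alpha q_\alpha\le sP_0$. Therefore $P_r\le(sP_0)^{1/2-\vartheta}s^{1/2}B^\vartheta$, which implies the claim. Jensen's inequality allows us to average over the shared randomness. ∎

We identify these sign vectors with unit vectors by dividing by $\sqrt d$. Their inner product is within $\varepsilon$ of $r$, except with probability $2e^{-\varepsilon^2d/2}$.

*Proof of Theorem 5.* Enlarging the margin only weakens the requirements, so take $\gamma=C/\sqrt{\log\kappa}$ for a constant $C$. Let $S(u)$ be the list obtained from a key for $f_{u,2\gamma}$. Let $T(x)$ contain all nonempty position sets of the permitted size whose parity has absolute bias at least $1/s$ under $\mathsf{Enc}(\mathsf{msk},x)$. Its size is at most $B=n^{O(\log\kappa)}$.

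For $r=3\gamma$, correlated pairs are in scope with overwhelming probability. Hence $P_r\ge1/2-o(1)$.

Independent pairs are out of scope with overwhelming probability. A key holder can estimate all its parities from $O(\kappa s^2)$ challenges, and so distinguishes encodings from uniform strings whenever the two sets meet. Undetectability forces $P_0=\mathsf{negl}(\kappa)$.

Since $B^{r^2}=2^{O(\log\kappa)}$, this contradicts Lemma 11. ∎

**Lemma 12.** Suppose a predicate PRC in the model of Appendix A is sound, selectively undetectable, and correct under a constant rate of random flips. Then there are jointly random sets $S(f)$ and $T(x)$ of polynomial size such that:

- if $f(x)=0$, they meet with negligible probability;
- if $f(x)=1$, they meet with probability at least $1/2$.

Their shared randomness is independent of $(f,x)$.

*Proof.* Expand calls to $\mathcal B$ into calls to $H$. Let $P\ge1$ bound the number of queries made by each algorithm. Let $\mathcal N(y)$ denote the noisy copy of $y$, with constant correlation $\psi<1$. Set $\varepsilon=1/(100P)$. Choose an inverse polynomial $\xi\le1/100$ with
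$$P\,\xi^{(1-\psi^2)/(1+\psi^2)}\le\varepsilon^2,$$
and put $\Lambda=\lceil\kappa/\xi^2\rceil$ and $\varepsilon'=1/(4P\Lambda)$.

*Lazy oracles.* Consider any experiment with polynomially many queries to $H,E,D$. In its *lazy* version, $H$ and $E$ are sampled on demand, and $D$ consults only entries already queried. In that version, unqueried entries are independent of the current query $(k,c)$. The chance that one of them is close to $c$ is at most $2^\kappa\cdot2^{-1.8\kappa}$. The two versions agree until this happens. Thus they are statistically close, and such a query has negligible probability in both.

*The set $S(f)$.* The *address* of an $H$ or $E$ query is its argument. The address of a query $D(k,c)$ is $k$. Addresses of different oracles are regarded as distinct.

Issue a key $\mathsf{dk}$ for $f$, and *train* by running $\mathsf{Dec}(\mathsf{dk},\cdot)$ on $\Lambda$ uniform strings. Let $K$ be the set of addresses queried in training, and let $S(f)$ be the set of $D$-addresses in $K$. Then $|S(f)|\le P\Lambda$, and the key holder can compute $S(f)$.

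Let the *record* $V$ consist of $\mathsf{dk}$, $K$, and all $H$ and $E$ values queried during setup, issuance, and training. Its length is polynomially bounded. Let $\mathsf{Dec}_V$ be the oracle-free decoder that continues the lazy experiment from $V$.

Except with probability $\xi+\mathsf{negl}(\kappa)$, the record has the following property:

$(\dagger)$ On a uniform input, $\mathsf{Dec}_V$ queries each address outside $K$ with probability less than $\xi$.

To see this, fix the real oracles and $\mathsf{dk}$. At most $P/\xi^2$ addresses are queried on a uniform input with probability at least $\xi^2$, and training finds them all with overwhelming probability. If $(\dagger)$ fails, choose a violating address as a function of $V$. One further run queries it with probability at most $\xi^2+\mathsf{negl}(\kappa)$ in the real experiment. In the lazy experiment, that probability is at least $\xi\Pr[(\dagger)\text{ fails}]$. Comparing the two gives the bound.

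*Tests.* For every possible record $V$ and every code key $k$, define
$$\begin{aligned}
\mathrm{acc}_V(y)&=\Pr[\mathsf{Dec}_V(\mathcal N(y))=1],\\
\mathrm{top}_V(y)&=\max_{\alpha\notin K}\Pr[\mathsf{Dec}_V(\mathcal N(y))\text{ queries }\alpha],\\
\mathrm{hit}_{V,k}(y)&=\Pr[\mathsf{Dec}_V(\mathcal N(y))\text{ queries }D(k,c)\text{ with }c\text{ close to a true entry }E(k,a)\text{ not recorded in }V].
\end{aligned}$$
For fixed oracles and $\mathsf{msk}$, the *gap* of a test is its mean under $\mathsf{Enc}(\mathsf{msk},x)$ minus its mean under the uniform distribution.

An unbounded adversary can evaluate the first two kinds of test without oracles, and the third after calling $\mathsf{Book}(k)$. There are $2^{\mathrm{poly}(\kappa)}$ tests. By Hoeffding's inequality and a union bound, polynomially many challenges estimate all available gaps simultaneously to any inverse-polynomial accuracy. If the challenges are uniform, all estimates are near zero. Undetectability against an adversary with no keys therefore gives:

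$(\ddagger)$ For each $x$, with overwhelming probability, every test $\mathrm{acc}_V$ and $\mathrm{top}_V$ has gap at most $\varepsilon$.

*The set $T(x)$.* Let $T(x)$ contain the keys $k$ such that $\mathsf{Enc}(\mathsf{msk},x)$ queries $E(k,\cdot)$ with probability at least $\varepsilon'$, and some test $\mathrm{hit}_{V,k}$ has gap at least $\varepsilon'$. Here $V$ ranges over all possible records, so $T(x)$ does not depend on $f$. Its size is at most $P/\varepsilon'$.

*Out of scope.* The holder of $\mathsf{dk}$ computes $S(f)$, calls $\mathsf{Book}$ on its elements, and estimates the corresponding gaps. This distinguishes the challenges from uniform whenever $S(f)$ meets $T(x)$. If $f(x)=0$, that event must be negligible.

*In scope.* Let $f(x)=1$, and now let $V$ be the actual record. After training, sample $y\gets\mathsf{Enc}(\mathsf{msk},x)$. In the lazy experiment, couple $\mathsf{Dec}$ and $\mathsf{Dec}_V$ on $\mathcal N(y)$ by using the same coins and fresh samples. They agree unless $\mathsf{Dec}_V$ does one of the following:

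1. It makes an $H$ or $E$ query that the encoder made and that is not recorded in $V$.
2. It queries $D(k,c)$ with $c$ close to an entry $E(k,a)$ that the encoder queried and that is not recorded in $V$.

By correctness, $\mathsf{Dec}$ accepts with overwhelming probability. By soundness, $\mathsf{Dec}_V$ accepts a uniform string with negligible probability. By $(\ddagger)$, it then accepts $\mathcal N(y)$ with probability at most $\varepsilon+\mathsf{negl}(\kappa)$. So event 1 or event 2 occurs with probability at least $1-\varepsilon-\mathsf{negl}(\kappa)$, in the lazy experiment and hence in the real one.

In event 1, and in event 2 with $k\notin S(f)$, the decoder queries an address outside $K$. That address lies on a list of at most $2P$ addresses fixed by the encoder's run, before the noise is sampled. These cases have total probability at most $2P\,\mathbb E\,\mathrm{top}_V(y)$.

Let $\varphi_\alpha(y')$ be the probability that $\mathsf{Dec}_V(y')$ queries $\alpha$. Under $(\dagger)$, hypercontractivity gives, for uniform inputs,
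$$\mathbb E\,\mathrm{top}_V^2\le\sum_{\alpha\notin K}\|T_\psi\varphi_\alpha\|_2^2\le\sum_{\alpha\notin K}(\mathbb E\varphi_\alpha)^{2/(1+\psi^2)}\le P\,\xi^{(1-\psi^2)/(1+\psi^2)}\le\varepsilon^2 .$$
Together with $(\ddagger)$, this bounds the mean of $\mathrm{top}_V$ on encodings by $2\varepsilon$. The cases above thus have probability at most $4P\varepsilon+\xi+\mathsf{negl}(\kappa)$. Consequently, event 2 occurs with some $k\in S(f)$ with probability at least $0.9$.

By Markov's inequality, with probability at least $0.8$ over the oracles, $\mathsf{msk}$, and $V$, this event has conditional probability at least $1/2$. Some single $k\in S(f)$ then accounts for conditional probability at least $2\varepsilon'$. For this $k$, the encoder queries $E(k,\cdot)$ with probability at least $2\varepsilon'$, and $\mathrm{hit}_{V,k}$ has mean at least $2\varepsilon'$ on encodings.

On uniform inputs, the expected value of $\sum_k\mathrm{hit}_{V,k}$ is negligible. Indeed, simulate $\mathsf{Dec}_V$ directly after training and forward only its $D$ queries to the real oracle. A hit is then a query close to an unqueried entry. So, with overwhelming probability, all these uniform means are below $\varepsilon'$. Hence $k\in T(x)$ with probability at least $0.8-\mathsf{negl}(\kappa)$. ∎

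*Proof of Theorem 4.* For part 1, take the sets of Lemma 12 and put $r=(1+\tau_1)/2$. With overwhelming probability, $r$-correlated pairs are in scope and independent pairs are out of scope. Hence $P_r\ge1/2-o(1)$ and $P_0=\mathsf{negl}(\kappa)$. Both sets have polynomial size, which contradicts Lemma 11.

For part 2, we may assume $t\le\log\kappa$, since labels can be repeated. Apply the translation in the proof of Theorem 2 to the family of part 1, keeping a single term. The protocol has constant cost, so $\zeta=\kappa^{-\Omega(1)}$, and at most $t\kappa+1\le\kappa^2$ labels are used.

An in-scope pair satisfies the term with probability at least $1-t\zeta=1-o(1)$. An out-of-scope pair satisfies it with probability at most $\zeta^t=\mathsf{negl}(\kappa)$. Composing this translation with the sets of Lemma 12 gives the same contradiction. ∎

## C Limitations

- **Policies.** With exact attributes and a suitable CPRF, [1] supports general circuits. We remove the need to recover the attribute for a narrower class.
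- **Adaptivity.** The DNF scheme is fully adaptive. For similarity policies, we do not prove security when a key holder chooses the protected attributes after inspecting its key.
- **Efficiency.** The code length is a large polynomial that grows with the number of detectors. Security is at most quasipolynomial in that length, and robustness covers substitutions only. We report no implementation.
- **Scope of the lower bounds.** Theorem 4 does not cover schemes that use the circuit of a PRC decoder, for example by obfuscating it. Theorem 5 does not cover decoders that use structure other than sparse parities.
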